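# A short, corrected convergence analysis of a nonmonotone filter method

Claude

*Autonomous unpublished manuscript*

**Abstract** The main theorem of Shen, Leyffer and Fletcher states that their two-filter SQP method converges superlinearly to a nondegenerate solution. We show by a two-variable example that the theorem is false as printed, and we give a short proof of a corrected version. We assume exact Hessians, least-norm QP solutions, and that the solution is a primal-dual accumulation point of iterates that are not undone by backtracking. The stated rates then hold provided that the full step is accepted infinitely often along this subsequence. This proviso is automatic for convex constraints, and for general constraints after a one-line change to the algorithm. We also give a short proof of global convergence under the original assumptions and one added rule for infeasible subproblems.

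**Keywords** Sequential quadratic programming · Nonmonotone filter · Maratos effect · Local convergence

## 1 Introduction and background

This paper concerns the nonlinear program

$$
\underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)\quad\text{subject to}\quad c_i(x)=0,\ i\in\mathcal E,\qquad c_i(x)\le 0,\ i\in\mathcal I. \tag{1.1}
$$

Filters were introduced by Fletcher and Leyffer [4] to globalize sequential quadratic programming (SQP), and Fletcher et al. [5] supplied a convergence theory. A filter may reject full SQP steps arbitrarily close to a solution, which is known as the Maratos effect. Ulbrich [12] avoids it by placing the Lagrangian in the filter, and Wächter and Biegler [13] use second-order corrections. Shen, Leyffer and Fletcher [11] instead pair a standard filter with a nonmonotone one. Their approach relies on the fact that two consecutive full steps make progress even when one does not. The same fact underlies the watchdog technique of Chamberlain et al. [2] and the line search of Panier and Tits [9]. Gould et al. [7] later proved superlinear convergence for a different nonmonotone filter method.

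Our subject is the main result of [11], its Theorem 4.1. The only proof known to us is the original one. It uses eight lemmas, four quoted results, an exact penalty function and a geometric analysis of old filter entries.

**The theorem cannot be proved as printed.** In Sect. 5 we give a run that satisfies all of its hypotheses and converges only linearly. The proof in [11] selects a late iteration that belongs to the nonmonotone filter, and there need not be one. We state the missing hypothesis, make the setting precise in assumptions A7 and A8, and prove the full conclusion. The resulting theorem covers every run for which the argument of [11] is valid (Remark 4.1). The missing hypothesis is automatic if the constraints are convex, or if one test is skipped on entry to the nonmonotone filter.

The local proof has three lemmas and quotes no convergence result. Two observations make it short. First, progress can be measured by $\max\{f(x)-f(x^*),h(x)\}$, where $h$ is the constraint violation. The two terms of this maximum correspond to the two filter inequalities, so no penalty parameter is needed. Second, old filter entries need no analysis. Either rejections cease, and we are left with Newton's method, or each rejection empties the nonmonotone filter.

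Section 2 states the algorithm. Section 3 proves global convergence, with or without our repair, under an added rule for infeasible subproblems. Section 4, which is independent of Sect. 3, proves the main theorem. Section 5 contains the counterexample.

*Notation* Unmarked norms are Euclidean. For an index set $\mathcal A$, the matrix $\nabla c_{\mathcal A}$ has columns $\nabla c_i$, $i\in\mathcal A$. The Lagrangian is $L(x,\lambda)=f(x)+\lambda^Tc(x)$, and its derivatives are taken in $x$.

## 2 Definitions and algorithm statement

We recall the method of [11]. Given $x_k$, a symmetric matrix $B_k$ and a radius $\rho>0$, the trial point is $\hat x=x_k+d$, where $d$ solves

$$
\mathrm{QP}(x_k,\rho)\quad
\begin{cases}
\text{minimize} & q(d)=\nabla f(x_k)^Td+\tfrac12 d^TB_kd\\
\text{subject to} & c_i(x_k)+\nabla c_i(x_k)^Td=0,\quad i\in\mathcal E,\\
& c_i(x_k)+\nabla c_i(x_k)^Td\le 0,\quad i\in\mathcal I,\\
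& \|d\|_\infty\le\rho .
\end{cases}
$$

We write $\Delta q=-q(d)$, $\Delta f=f(x_k)-f(\hat x)$ and

$$
h(x)=\sum_{i\in\mathcal E}|c_i(x)|+\sum_{i\in\mathcal I}\max\{0,c_i(x)\}.
$$

A filter is a list of pairs $(h_j,f_j)$. We identify a point $x_j$ with its pair $(h(x_j),f(x_j))$.

**Definition 2.1** The point $\hat x$ is *acceptable to* $(h_j,f_j)$ if

$$
h(\hat x)\le\beta h_j\qquad\text{or}\qquad f(\hat x)+\gamma h(\hat x)\le f_j. \tag{2.1}
$$

Otherwise the pair *dominates* $\hat x$.

The method keeps a global filter $\mathcal F^g$ and a local filter $\mathcal F^l$. With the local filter it uses the switching condition

$$
\Delta q>0\quad\text{and}\quad\max_{0\le j\le M}h(x_{k-j})\le\zeta\|d\|_\infty^\tau \tag{2.2}
$$

and the reduction condition

$$
\max_{0\le j\le M}f(x_{k-j})-f(\hat x)\ge\sigma\min\{\Delta q,\ \xi\|d\|_\infty^2\}, \tag{2.3}
$$

where negative indices are omitted.

**Algorithm 2.1** (Shen, Leyffer and Fletcher) Fix $\beta,\gamma,\sigma\in(0,1)$, $\tau\in(2,3]$, $\zeta,\xi,u>0$, $0<\rho^o<\rho_{\max}$ and an integer $M\ge0$. Start from $x_0$ in global mode, with $k=0$, $\rho\ge\rho^o$, and the single pair $(u,-\infty)$ in each filter.

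1. *Trial step.* Solve $\mathrm{QP}(x_k,\rho)$, and stop if $d=0$. If the QP is infeasible, add $x_k$ to $\mathcal F^g$ and call a restoration procedure. This either converges to a stationary point of $h$ without terminating, or returns $x_{k+1}$ acceptable to all of $\mathcal F^g$ and $\rho\ge\rho^o$ with $\mathrm{QP}(x_{k+1},\rho)$ feasible. On return, increase $k$ and repeat Step 1.
2. *Switch.* If the mode is global and $\|d\|_\infty<\rho$, then *open a local phase*: enter local mode and save $x_g=x_k$ and $\rho_g=\|d\|_\infty$.
3. *Local mode.* Accept $\hat x$ if at most $M$ members of $\mathcal F^l\cup\{x_k\}$ dominate it, and (2.3) holds in case (2.2) does. Otherwise *close the phase*: empty $\mathcal F^l$, reset $x_k=x_g$ and $\rho=\rho_g/2$, enter global mode, and go to Step 1.
4. *Global mode.* Accept $\hat x$ if no member of $\mathcal F^g\cup\{x_k\}$ dominates it, and $\Delta f\ge\sigma\Delta q$ in case $\Delta q>0$. Otherwise halve $\rho$ and go to Step 1.
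5. *Update.* If $h(x_k)>0$, add $x_k$ to the filter of the current mode. Set $x_{k+1}=\hat x$ and $\rho=\max\{\rho^o,\min\{2\rho,\rho_{\max}\}\}$, increase $k$, and go to Step 1.

Every iteration begins with $\rho\ge\rho^o$. In statements about the sequence $\{x_k\}$, the symbol $x_k$ means the point at which iteration $k$ begins.

**Definition 2.2** An iteration and its iterate are *discarded* if the iteration begins inside a local phase that is eventually closed. Otherwise they are *retained*.

Thus a retained iteration begins either in global mode or inside a phase that is never closed.

We also consider two optional rules, which are not part of [11].

- **R1** The step that opens a local phase is exempt from (2.3).
- **R2** An infeasible QP in local mode closes the phase as in Step 3, instead of starting restoration.

Rule R1 is the watchdog idea [2], and it repairs local convergence. Rule R2 is needed only in Sect. 3. Without it, successive iterates may be tested against different filters, and we do not see how to deduce that $h(x_k)\to0$.

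## 3 Global convergence analysis

We prove the counterpart of [11, Theorem 3.1] under rule R2. In particular, this shows that R1 does not harm global convergence. The assumptions are those of [11].

**Global Convergence Assumptions**

- **A1** The iterates lie in a compact set $S$.
- **A2** The functions $f$ and $c_i$ are twice continuously differentiable.
- **A3** The matrices $B_k$ are uniformly bounded.
- **A4** The Mangasarian–Fromovitz constraint qualification (MFCQ) holds at every feasible accumulation point.

The first lemma is the bounded case of [11, Lemma 3.1].

**Lemma 3.1** *Let A1 and A2 hold. If each member of a sequence in $S$ is dominated by at most $M$ of its infeasible predecessors, then $h$ tends to zero along the sequence.*

*Proof* Otherwise $(h,f)\to(\bar h,\bar f)$ along a subsequence, with $\bar h>0$. Since $\bar h>\beta\bar h$ and $\bar f+\gamma\bar h>\bar f$, any two sufficiently late members of this subsequence dominate each other. Taking $M+2$ of them gives a contradiction. □

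The second lemma adapts a construction of Fletcher et al. [5].

**Lemma 3.2** *Let A2 and A3 hold, and let $\bar x$ be feasible but not a KKT point. There are $\epsilon,\nu,\kappa>0$ such that, for $x=\bar x$ and every radius $\rho\ge\nu h(x)$, $\mathrm{QP}(x,\rho)$ is feasible and its global solutions satisfy*

$$
\Delta q\ge\epsilon\min\{\rho,\kappa\},\qquad \|d\|_\infty\ge\min\{\rho,\kappa\}. \tag{3.1}
$$

*If MFCQ holds at $\bar x$, the same is true for all $x$ in a neighborhood of $\bar x$.*

*Proof* Farkas' lemma gives a vector $s$ with $\nabla f(\bar x)^Ts<0$, $\nabla c_{\mathcal E}(\bar x)^Ts=0$, and $\nabla c_i(\bar x)^Ts\le0$ for the active inequalities. Under MFCQ we perturb $s$ so that the last inequalities are strict. Scale $s$ so that $\|s\|_\infty<1$, and define $\epsilon$ by $\nabla f(\bar x)^Ts=-3\epsilon$.

Let $0<t\le t_0$ and $t\ge\nu h(x)$. If $x=\bar x$, put $p_t=s$. Under MFCQ, let $p_t$ be the projection of $s$ onto $\{p:\nabla c_{\mathcal E}(x)^Tp=-c_{\mathcal E}(x)/t\}$, so that $\|p_t-s\|=O(\|x-\bar x\|+1/\nu)$. Note that $c_i(x)/t\le1/\nu$ for all $i$. Hence, if $\nu$ is large and $t_0$ and the neighborhood are small, then $tp_t$ is feasible for $\mathrm{QP}(x,t)$ and

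$$
\nabla f(x)^Tp_t\le-2\epsilon,\qquad q(tp_t)\le-\epsilon t.
$$

Shrink the neighborhood so that $\nu h(x)\le t_0$. The choice $t=\min\{\rho,t_0\}$ gives the first bound for any $\kappa\le t_0$.

If $\|d\|_\infty<\rho$, then $d$ is a local minimizer of $q$ on the convex set defined by the linearized constraints. Therefore

$$
0\le\nabla q(d)^T(t_0p_{t_0}-d)\le-2\epsilon t_0+O(\|d\|+\|d\|^2),
$$

which gives the second bound for small $\kappa$. □

**Theorem 3.1** *Let A1–A4 hold, let the QPs be solved globally, and let R2 be used, with or without R1. Then a restoration phase fails to terminate and converges to a stationary point of $h$, or some iterate is a KKT point, or some accumulation point is a KKT point.*

*Proof* Suppose that none of these occurs. Along any sequence of iterates with $h\to0$, the conclusion of Lemma 3.2 eventually holds with fixed constants, because finitely many of its neighborhoods cover the accumulation points.

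First suppose that some local phase is never closed. Lemma 3.1 gives $h(x_k)\to0$. Since $\rho\ge\rho^o$, (3.1) keeps $\Delta q$ and $\|d\|_\infty$ away from zero for large $k$, so (2.2) eventually holds. By (2.3), $\max_{0\le j\le M}f(x_{k-j})$ then falls by a fixed amount every $M+1$ iterations. This is impossible on $S$.

Now suppose that every phase is closed. The net effect of a phase is to replace $\rho$ by $\|d\|_\infty/2$, where $d$ is its opening step. A rejection in Step 4 does the same, and we call either event a *failure*. Number the retained iterates consecutively. Following the filter slack of Gonzaga et al. [6], define at $x_k$

$$
\eta_k=\min\{h_j:(h_j,f_j)\in\mathcal F^g,\ f_j<f(x_k)\}\in(0,u].
$$

For $k\ge1$ the point $x_k$ is acceptable to $\mathcal F^g$, so $h(x_k)\le\eta_k$.

Assume that the conclusion of Lemma 3.2 holds at $x_k$. Taylor's theorem gives a constant $C$ with $h(\hat x)\le C\rho^2$ and $\Delta f\ge\Delta q-C\rho^2$ for $\rho\le\kappa$. Put $r_k=a\sqrt{\eta_k}$, where $a>0$ satisfies

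$$
Ca^2\le\beta,\qquad a\sqrt u\le\min\Big\{\kappa,\ \rho^o,\ \frac{(1-\sigma)\epsilon}{2C}\Big\}.
$$

For $\nu h(x_k)\le\rho\le r_k$, (3.1) yields

$$
\|d\|_\infty=\rho,\qquad h(\hat x)\le\beta\eta_k,\qquad \Delta f\ge\sigma\Delta q+\gamma h(\hat x).
$$

Step 4 accepts such a step. Indeed, entries with $f_j<f(x_k)$ satisfy the first inequality of (2.1), while $x_k$ and all other entries satisfy the second. Moreover, a failure at a radius above $r_k$ leaves a radius of at least $r_k/2$. Consequently, if $\nu h(x_k)\le r_k/2$, a step with $\rho\ge r_k/2$ is accepted without restoration, and

$$
f(x_k)-f(x_{k+1})\ge\tfrac12\sigma\epsilon a\sqrt{\eta_k}. \tag{3.2}
$$

In particular, only finitely many failures occur at a feasible $x_k$. The same holds at an infeasible $x_k$, where the QP is infeasible for small $\rho$. So there are infinitely many retained iterates, and $h(x_k)\to0$ by Lemma 3.1. Since $h(x_k)\le\sqrt{h(x_k)}\sqrt{\eta_k}$, inequality (3.2) holds with fixed constants for all $k$ from some $k_0$ on. Then $f(x_k)$ decreases, so new entries do not affect $\eta_k$, and $\eta_k\ge\eta_{k_0}$. Now (3.2) gives $f(x_k)\to-\infty$, a contradiction. □

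## 4 Local convergence analysis

This section applies to Algorithm 2.1 as it stands, and also with either or both of R1 and R2. Let $z^*=(x^*,\lambda^*)$ be a KKT pair of (1.1). Put $f^*=f(x^*)$ and $W=\nabla^2L(x^*,\lambda^*)$. Let $\mathcal I^*$ be the set of inequalities active at $x^*$, and let $\mathcal A=\mathcal E\cup\mathcal I^*$.

We write $z_k=(x_k,\lambda_k)$, where $\lambda_k$ is the multiplier estimate at the start of iteration $k$. This estimate is called $\lambda_{k-1}$ in [11], so $z_k$ is the pair in the rate estimate [11, (4.12)].

**Local Convergence Assumptions**

- **A5** The functions $f$ and $c_i$ have Lipschitz continuous Hessians. The matrix $\nabla c_{\mathcal A}(x^*)$ has full column rank, $\lambda_i^*>0$ for $i\in\mathcal I^*$, and $v^TWv>0$ whenever $v\ne0$ and $\nabla c_{\mathcal A}(x^*)^Tv=0$.
- **A6** $M\ge1$.
- **A7** $B_k=\nabla^2L(x_k,\lambda_k)$. For $z_k$ near $z^*$ and $\rho\ge\rho^o$, the QP solver returns the KKT point $d$ of least norm. If this step is accepted, its multiplier becomes $\lambda_{k+1}$.
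- **A8** $z_k\to z^*$ along an infinite set $\mathcal K$ of retained iterations.

Assumptions A5 and A6 are those of [11]. Assumption A7 says which solution of a possibly nonconvex QP is meant. It is the usual choice [10], and it gives the step analyzed in [11, (4.15)]. Assumption A8 asks more than the wording of [11], where $x^*$ is only called an accumulation point. However, the argument there also starts from a convergent primal-dual subsequence [11, Lemma 4.1]. We do not assume that the whole sequence converges.

Our measure of progress is

$$
\theta(x)=\max\{f(x)-f^*,\ h(x)\}.
$$

It is familiar from optimality theory [1], and as the improvement function of bundle methods [8].

For $z=(x,\lambda)$, put $B=\nabla^2L(x,\lambda)$ and $A=\nabla c_{\mathcal A}(x)$. The *Newton step* $d$ and the pair $z^+=(x^+,\lambda^+)$ are defined by

$$
\begin{pmatrix}B&A\\A^T&0\end{pmatrix}
\begin{pmatrix}d\\ \lambda^+_{\mathcal A}\end{pmatrix}
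=-\begin{pmatrix}\nabla f(x)\\ c_{\mathcal A}(x)\end{pmatrix},
\qquad x^+=x+d,\qquad \lambda_i^+=0\ \ (i\notin\mathcal A). \tag{4.1}
$$

We need an upper and a lower bound on $\theta$. Both are classical in substance (see [3, 10] and [1, 2], respectively), and we prove them in full.

**Lemma 4.1** *Let A5 hold. There is a constant $C$ such that, for all $z$ near $z^*$,*

$$
\|z^+-z^*\|\le C\|x-x^*\|\,\|z-z^*\|, \tag{4.2}
$$

$$
\theta(x^+)+\|d\|_\infty^2\le C\|x-x^*\|^2. \tag{4.3}
$$

*Moreover, for $\rho\ge\rho^o$, the least-norm KKT point of $\mathrm{QP}(x,\rho)$ with Hessian $B$ is $d$, and its multiplier is $\lambda^+$.*

*Proof* By A5 the matrix in (4.1) is nonsingular at $z^*$, so its inverse is bounded nearby. Rewrite (4.1) as

$$
\begin{pmatrix}B&A\\A^T&0\end{pmatrix}
\begin{pmatrix}x^+-x^*\\ \lambda^+_{\mathcal A}-\lambda^*_{\mathcal A}\end{pmatrix}
=\begin{pmatrix}B(x-x^*)-\nabla L(x,\lambda^*)\\ A^T(x-x^*)-c_{\mathcal A}(x)\end{pmatrix}.
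$$

With $e=\|x-x^*\|$, the two blocks on the right are $(B-W)(x-x^*)+O(e^2)$ and $O(e^2)$. This proves (4.2), and hence $\|d\|=O(e)$.

Next, $c_{\mathcal A}(x^+)=O(\|d\|^2)$ by (4.1), and $c_i(x^+)<0$ for $i\notin\mathcal A$. Thus $h(x^+)=O(e^2)$. Since $\nabla L(x^*,\lambda^*)=0$, we also have

$$
f(x^+)-f^*=-\lambda^{*T}c(x^+)+O(\|x^+-x^*\|^2)=O(e^2). \tag{4.4}
$$

This proves (4.3).

Finally, at any step no longer than $d$, the trust-region bound and the linearized constraints outside $\mathcal A$ hold strictly. As $\lambda_i^+>0$ on $\mathcal I^*$, the pair $(d,\lambda^+)$ satisfies the KKT conditions of the QP. Any KKT pair $(d',\mu)$ with $\|d'\|\le\|d\|$ satisfies $A\mu_{\mathcal A}=-\nabla f(x)-Bd'$, so $\mu$ is close to $\lambda^*$ and is positive on $\mathcal I^*$. By complementarity this pair solves (4.1), and so it equals $(d,\lambda^+)$. □

**Lemma 4.2** *Let A5 hold. There is $\alpha>0$ such that $\theta(x)\ge\alpha\|x-x^*\|^2$ for all $x$ near $x^*$.*

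*Proof* Otherwise there are points $y_j=x^*+t_jv_j$ with $t_j\downarrow0$, $\|v_j\|=1$, $v_j\to v$ and $\theta(y_j)=o(t_j^2)$. Expanding $L(\cdot,\lambda^*)$ gives

$$
\big(f(y_j)-f^*\big)+\sum_{i\in\mathcal A}\lambda_i^*c_i(y_j)=\tfrac12t_j^2\,v^TWv+o(t_j^2).
$$

Each term on the left is at most a constant times $\theta(y_j)$, so $v^TWv\le0$. Because the sum is $O(t_j^2)$, these upper bounds also force each term to be $O(t_j^2)$. Using $\lambda_i^*>0$ on $\mathcal I^*$ and $|c_i|\le\theta$ on $\mathcal E$, we obtain $c_{\mathcal A}(y_j)=O(t_j^2)$. Dividing by $t_j$ gives $\nabla c_{\mathcal A}(x^*)^Tv=0$ in the limit, which contradicts A5. □

The next lemma contains the whole filter analysis.

**Lemma 4.3** *Let A5–A7 hold, and let $\delta>0$ be sufficiently small. Suppose that iteration $p$ begins in global mode with $\|z_p-z^*\|\le\delta$, and that its Newton step is accepted. Then the local phase opened by this step is never closed.*

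*Proof* Put $e_j=\|x_j-x^*\|$ and $\omega=C^3\delta^2/\alpha$. Take $\delta$ so small that A7 and Lemmas 4.1 and 4.2 apply within distance $\delta$ of $z^*$, and

$$
C\delta\le\tfrac12,\qquad C\delta^2\le\min\{1,\beta u\},\qquad \omega<\min\{\beta,\tfrac12,1/\zeta,1/\xi\}.
$$

Let $k>p$, and suppose that the Newton steps of iterations $p,\dots,k-1$ were accepted. By (4.2), the pairs $z_p,\dots,z_k$ lie within $\delta$ of $z^*$, and $e_k\le C\delta e_j$ for $p\le j<k$. The next trial step $d$ is therefore the Newton step. By (4.3) and Lemma 4.2,

$$
\theta(\hat x)+\|d\|_\infty^2\le Ce_k^2\le C^3\delta^2e_j^2\le\omega\,\theta(x_j),\qquad p\le j<k. \tag{4.5}
$$

Both tests in Step 3 follow from this inequality.

*The filter test.* When the phase opened, $\mathcal F^l$ held at most the pair $(u,-\infty)$. The point $\hat x$ is acceptable to that pair, since $h(\hat x)\le C\delta^2\le\beta u$. Every other entry is some $x_j$ with $p\le j<k$. If $\theta(x_j)=h(x_j)$, then (4.5) gives $h(\hat x)\le\beta h(x_j)$. Otherwise it gives

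$$
f(\hat x)-f^*+\gamma h(\hat x)\le2\theta(\hat x)\le\theta(x_j)=f(x_j)-f^*.
$$

So only $x_k$ can dominate $\hat x$, and this is allowed because $M\ge1$.

*The reduction test.* Suppose that (2.2) holds, so that $0<\|d\|_\infty\le1$. Using $M\ge1$ and (4.5), we find

$$
h(x_{k-1})\le\zeta\|d\|_\infty^2<\|d\|_\infty^2/\omega\le\theta(x_{k-1}).
$$

Hence $\theta(x_{k-1})=f(x_{k-1})-f^*$, and (4.5) gives

$$
f(x_{k-1})-f(\hat x)\ge\theta(x_{k-1})-\theta(\hat x)\ge\|d\|_\infty^2/\omega\ge\xi\|d\|_\infty^2.
$$

This implies (2.3). Thus $\hat x$ is accepted, and the lemma follows by induction. □

**Theorem 4.1** *Let A5–A8 hold, and suppose that*

> **(N)** *the Newton step is accepted in infinitely many iterations $k\in\mathcal K$.*

*Then the Newton step is accepted in every sufficiently late iteration, $x_k\to x^*$ q-superlinearly, and $(x_k,\lambda_k)\to(x^*,\lambda^*)$ q-quadratically.*

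*Proof* If every local phase were closed, each iteration in $\mathcal K$ would begin in global mode, and (N) would contradict Lemma 4.3. So some phase is never closed, and no trial point is rejected after it opens.

Choose $p\in\mathcal K$ inside this phase with $\|z_p-z^*\|\le\delta$, where $\delta$ is as in Lemma 4.3. By Lemma 4.1 and induction, every step from $p$ on is a Newton step and at least halves $\|z_k-z^*\|$. Hence $z_k\to z^*$, and (4.2) gives

$$
\|z_{k+1}-z^*\|\le C\|z_k-z^*\|^2,\qquad \|x_{k+1}-x^*\|\le C\|z_k-z^*\|\,\|x_k-x^*\|.\qquad\square
$$

**Remark 4.1** The rates in [11] are deduced from two assertions: that $z_k\to z^*$, and that all late Newton steps are accepted [11, Lemmas 4.2 and 4.8]. These assertions imply A8 and (N). So A8 and (N) exclude no run for which that argument is valid.

Under A5–A8, condition (N) is also necessary for the superlinear rate itself, provided that restoration is called only finitely often. Indeed, suppose that the Newton step is rejected at a late $k\in\mathcal K$. The step then taken is at most half as long, so (4.2) gives $\|x_{k+1}-x^*\|_\infty\ge(\frac12-o(1))\|x_k-x^*\|_\infty$.

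We close with two cases in which (N) need not be assumed.

**Corollary 4.1** *Let A5–A8 hold. The conclusions of Theorem 4.1 hold in each of the following cases.*

*(a) Rule R1 is used.*

*(b) The matrix $H=\sum_i\lambda_i^*\nabla^2c_i(x^*)$ is positive semidefinite, as it is when the equality constraints are affine and the inequality constraints are convex.*

*Proof* We verify (N). It is clear if some phase is never closed. Otherwise, for large $k\in\mathcal K$, the Newton step opens a phase. It passes the filter test, because $h(\hat x)\le\beta u$ and $M\ge1$. This proves (a).

For (b), suppose that (2.2) holds, and put $e=\|x_k-x^*\|$. Since $\tau>2$, we have $h(x_k)=o(e^2)$, and Lemma 4.2 gives $f(x_k)-f^*\ge\alpha e^2$. By (4.1), (4.2) and (4.4),

$$
f(\hat x)-f^*=-\tfrac12d^THd+o(e^2).
$$

Hence $\Delta f\ge\alpha e^2-o(e^2)$. Expanding $f$ also gives $\Delta q=\Delta f-\frac12d^THd+o(e^2)\le\Delta f+o(e^2)$. Therefore $\Delta f\ge\sigma\Delta q$ for large $k$, and (2.3) holds. □

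## 5 An example with linear convergence

We now show that (N) cannot be dropped for the unmodified algorithm. Write $x=(y,w)$ and consider

$$
\text{minimize}\ \ f(x)=w+\tfrac{19}2y^2\quad\text{subject to}\quad c(x)=-w-9y^2\le0. \tag{5.1}
$$

Since $L(x,1)=\frac12y^2$, the unique solution is $x^*=0$, with $\lambda^*=1$. Here $\nabla c(x^*)=(0,-1)^T$ and $W=\operatorname{diag}(1,0)$, so A5 holds.

**Proposition 5.1** *Let $M\in\{1,2,3\}$, $\sigma\le\frac12$ and $0<t_0<\min\{\rho^o,\frac1{18}\}$. Apply Algorithm 2.1 to (5.1), without R1, using exact Hessians and QP multipliers. If $x_0=(t_0,-8t_0^2)$ and $\lambda_0=1$, then for all $k$*

$$
x_k=(t_k,-8t_k^2),\qquad\lambda_k=1,\qquad t_k=(3/4)^kt_0.
$$

*Proof* Suppose that this holds up to $k$ and that iteration $k$ begins in global mode. Put $t=t_k$, so that $f(x_k)=\frac32t^2$ and $c(x_k)=-t^2$. The linearized constraint is $s:=t^2+18td_1+d_2\ge0$, and

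$$
q(d)=19td_1+d_2+\tfrac12d_1^2=s+\tfrac12(t+d_1)^2-\tfrac32t^2.
$$

Let $\rho\ge t/4$ and $r=\min\{\rho,t\}$. The unique minimizer subject to $s\ge0$ and $|d_1|\le\rho$ is $d=(-r,\ 18tr-t^2)$. As $0<d_2<r$, it solves the QP, with $\|d\|_\infty=r$ and multiplier $1$. Substitution gives

$$
c(\hat x)=-9r^2,\qquad f(\hat x)=9r^2+\tfrac12(t-r)^2,\qquad\Delta q=\tfrac32t^2-\tfrac12(t-r)^2>0.
$$

All these points are feasible, so every filter test is passed and (2.2) holds. The iteration makes three trials.

1. Initially $\rho>t$, so $r=t$ and a local phase opens. We have
$$
f(\hat x)=9t^2>\tfrac32\big(\tfrac{16}9\big)^3t^2\ge\max_{0\le j\le M}f(x_{k-j}).
$$
Thus (2.3) fails, and the phase closes with $\rho=t/2$.
2. For $\rho=r=t/2$ the mode stays global, and $f(\hat x)=\frac{19}8t^2>f(x_k)$. The step is rejected.
3. For $\rho=r=t/4$ we have $\Delta f=\frac{21}{32}t^2$ and $\Delta q=\frac{39}{32}t^2$. Their ratio exceeds $\frac12$, so the step is accepted in global mode.

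The new point is $(\frac34t,-\frac92t^2)=(t_{k+1},-8t_{k+1}^2)$, which completes the induction. □

This run satisfies A1–A8, yet $\|x_{k+1}-x^*\|/\|x_k-x^*\|\to\frac34$. It therefore contradicts [11, Theorem 4.1], including for the values $M=2$ and $\sigma=0.1$ reported there. The example does not depend on our conventions: each QP is convex with a unique solution, no iterate is discarded, and restoration is never called.

The local filter receives no iterate in this run, so the index $K_3$ chosen before [11, Lemma 4.8] does not exist. With R1, the same starting point gives $x_1=(0,9t_0^2)$ and $x_2=x^*$.

## 6 Conclusion and discussion

Near a nondegenerate solution, the behavior of the nonmonotone filter is governed by the single inequality (4.5). Once a Newton step has opened a local phase and been accepted, all later Newton steps are accepted too. The published algorithm may reject that opening step forever, which is why its local convergence theorem needs hypothesis (N).

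Exempting the opening step from the reduction test removes this difficulty without second-order corrections. With rules R1 and R2, the method is globally convergent in the sense of Theorem 3.1 under A1–A4 and global QP solutions, and it attains the rates claimed in [11] under A5–A8.
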